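# Low-rank Kalman–Bucy filters on moving frames: the worst-case rank under nondegenerate noise is half the unstable dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank Kalman–Bucy filter solves a Riccati equation projected onto an orthonormal $r$-frame. If the frame is a stable equilibrium of Oja's flow, stability requires $r$ to be at least the number $r'$ of unstable eigenvalues. This paper determines how far this requirement can be lowered by changing only the motion of the frame. For every observable linear time-invariant system with $r'\ge2$ and positive definite process noise covariance, some smooth periodic frame of rank $\lceil r'/2\rceil$ keeps the error covariance bounded. Conversely, in every dimension $n\ge r'$ there is such a system for which every frame of smaller rank gives exponential divergence. When all eigenvalues of the system matrix $A$ are unstable and the noise covariance is positive definite and small, we also find the threshold for each individual system. Apart from a tie, rank $r<n$ suffices exactly when the $r$ largest eigenvalues of $A+A^\top$ sum to more than $\operatorname{Tr}A$. We prove that the frames exist, but do not bound their period or the size of the resulting error.

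## I. Introduction

For large systems, the main cost of the Kalman–Bucy filter [1] is its $n\times n$ Riccati equation. Bonnabel and Sepulchre [2] replaced this equation by an $r\times r$ one on a frame that follows Oja's principal component flow. Yamada and Ohki [3] modified its noise term. We call the result the low-rank Kalman–Bucy (LRKB) filter.

Tsuzuki and Ohki [4] analyzed this filter for general linear time-invariant (LTI) systems. At a stable equilibrium of the Oja flow, they obtained the stability condition $r\ge r'$. They later treated sampled observations [5] and global convergence of the flow [6], and Ohki [7] studied time-varying systems. Nobile and Trigo Trindade [8] derived the same filter by dynamical low-rank approximation, and Kazashi et al. [9] proposed other equations for the frame. Related observers correct all non-decaying directions [10], [11], and the noise-free Kalman covariance concentrates on these directions [12]. To our knowledge, the smallest rank that suffices for all systems when the frame is free has not been determined.

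In this paper, the projected Riccati equation and the gain formula of [3], [4] are kept, and the frame may move arbitrarily. The contributions are the following.

1. For every observable system with $r'\ge2$ and positive definite process noise covariance, a periodic frame of rank $\lceil r'/2\rceil$ gives a stable filter (Theorem 1). Under an additional spectral condition, rank one suffices, however large $r'$ is (Corollary 1).
2. We prove a lower bound that holds for every measurable frame (Theorem 2). It shows that $\lceil r'/2\rceil$ is optimal in the worst case (Corollary 2). If all eigenvalues are unstable and the noise is nondegenerate and small, the two bounds match for each observable system, except at a tie (Corollary 3).

Both bounds concern the volume of the error. The projected Riccati equation limits the rate at which the filter can contract volume, and this gives the lower bound. For the upper bound, we show that a moving frame can distribute a contraction of volume over all directions.

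Several ideas are borrowed. The factor two is related to the gain margin $1/2$ of linear quadratic designs [13]. Stabilization under a trace condition is familiar from vibrational control [14] and stabilization by noise [15]. Bochi and Morris [16] equalized growth rates of matrix products in the absence of a dominated splitting. Our Proposition 2 combines that mechanism with ideas of San Martin and Tonelli [17] on semigroups acting on flags, and of San Martin and Seco [18] on permutation invariance of spectra. In our problem the gain cannot be chosen or perturbed freely, since the Riccati equation generates it.

Section II defines the filter and recalls tools from control theory. Section III studies the transition matrices that moving frames produce. Section IV proves the rank conditions, and Section V concludes.

*Notation.* We write $\mathrm{St}(r,n)=\{U\in\mathbb R^{n\times r}\mid U^\top U=I_r\}$ and $Y_U=U^\top YU$ for $Y\in\mathbb R^{n\times n}$. The norm is the spectral norm. Eigenvalues $\lambda_i(Y)$ are counted with multiplicity and ordered by decreasing real part, and $\lambda_i=\lambda_i(A)$. An eigenvalue is *unstable* if its real part is nonnegative. For a real square matrix $Y$, let
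$$s_r(Y)=\sum_{i=1}^r\lambda_i(Y+Y^\top),\qquad s_r^+(Y)=\sum_{i=1}^r\max\{\lambda_i(Y+Y^\top),0\}.$$
By Ky Fan's principle, $s_r(Y)$ is the maximum of $2\operatorname{Tr}[\Pi Y]$ over orthogonal projectors $\Pi$ of rank $r$.

## II. Preliminary: the LRKB filter on a moving frame

### A. Filter equations

Consider the system
$$\dot x=Ax+Gw,\qquad y=Cx+Hv,$$
where $x\in\mathbb R^n$, the noises $w$ and $v$ are independent standard white Gaussian noises, and $HH^\top>0$. Let $r'$ be the number of unstable eigenvalues of $A$, and put
$$Q=GG^\top,\qquad M=C^\top(HH^\top)^{-1}C.$$
A *frame* of rank $r$ is a deterministic measurable map $U:[0,\infty)\to\mathrm{St}(r,n)$. The LRKB filter on this frame is
$$\dot R=A_UR+RA_U^\top+Q_U-RM_UR,\qquad R(0)>0,\tag{1}$$
$$\dot{\tilde x}=A\tilde x+PC^\top(HH^\top)^{-1}(y-C\tilde x),\qquad P=URU^\top .$$
The solution of (1) exists and is positive definite for all $t\ge0$. The error covariance $V$ satisfies
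$$\dot V=(A-PM)V+V(A-PM)^\top+Q+PMP.\tag{2}$$
Let $\Phi(t,s)$ and $\Psi(t,s)$ be the transition matrices of $A-PM$ and $A_U-RM_U$, respectively. We omit $s$ when $s=0$. Variation of constants in (1) gives
$$R(t)=\Psi(t)R(0)\Psi(t)^\top+\int_0^t\Psi(t,s)(Q_U+RM_UR)\Psi(t,s)^\top ds.\tag{3}$$

In [3], [4], the frame solves the Oja flow, which at unit speed reads
$$\dot U=(I_n-UU^\top)AU.\tag{4}$$
Call $m$ a *gap index* if $m=n$ or $\operatorname{Re}\lambda_m>\operatorname{Re}\lambda_{m+1}$. For such $m$, let $\bar U_m\in\mathrm{St}(m,n)$ span the invariant subspace of $\lambda_1,\dots,\lambda_m$, and put $A_m=\bar U_m^\top A\bar U_m$. These frames are the stable equilibria of (4). On $\bar U_r$, the error dynamics retain the eigenvalues $\lambda_{r+1},\dots,\lambda_n$ [4, Prop. 8]. This is why [4, Thm. 3] requires $r\ge r'$.

**Definition 1.** Rank $r$ is *attainable* if there is a smooth periodic frame of rank $r$ with $U^\top\dot U=0$ that has the following property. For every $R(0)>0$, the solution $R$ is bounded and there are $c,\alpha>0$ with
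$$\|\Phi(t,s)\|\le ce^{-\alpha(t-s)}\qquad(t\ge s\ge0).$$
Rank $r$ *fails* if $\liminf_{t\to\infty}t^{-1}\log\|V(t)\|>0$ for every frame of rank $r$, every $R(0)>0$, and every $V(0)\ge0$.

By (2), an attainable rank gives a bounded error covariance. The condition $U^\top\dot U=0$ is shared by the Oja flow. A frame satisfying it solves (4) with $A$ replaced by the symmetric matrix $\dot UU^\top+U\dot U^\top$.

### B. Tools from geometric control

The *Lie rank* of a family of vector fields at a point is the dimension spanned there by the fields and their iterated brackets. We use the analytic orbit theorem, Krener's theorem, and the chattering lemma.

**Proposition 1** ([19, Chs. 2–3], [20, Chs. 5 and 8]). *Consider a family of real-analytic vector fields that depends smoothly on a parameter in a compact set.*

1. *The Lie rank is the same at any two points joined by finitely many integral curves, followed forward or backward.*
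2. *If the Lie rank is full at a point, the set reachable from it in time at most one, with finitely many switches, has nonempty interior.*
3. *Take a finite convex combination of the fields, with piecewise continuous weights and parameters. Suppose its solutions exist on $[0,T]$ for all initial values in a compact set. They can then be approximated, uniformly in time and in the initial value, by switching finitely often among the original fields.*

## III. Transition matrices generated by moving frames

This section gives conditions under which contraction of volume implies attainability. We first treat general matrix semigroups, and then verify the hypotheses for the filter.

### A. Stable elements of a matrix semigroup

A *flag* is a chain $\mathcal E=(E_1\subset\dots\subset E_n)$ of subspaces of $\mathbb R^n$ with $\dim E_j=j$. We put $E_0=\{0\}$. The flags form a compact connected manifold on which $\mathrm{GL}_n(\mathbb R)$ acts transitively.

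For invertible $g$, define $\chi(g,\mathcal E)\in\mathbb R^n$ by requiring that $g$ multiply $j$-dimensional volume on $E_j$ by $\exp(\chi_1+\dots+\chi_j)$. Then
$$\chi(hg,\mathcal E)=\chi(h,g\mathcal E)+\chi(g,\mathcal E),\qquad|\chi_j(g,\mathcal E)|\le\log\max\{\|g\|,\|g^{-1}\|\}.\tag{5}$$
If $g\mathcal E=\mathcal E$, then $g$ is upper triangular in a basis adapted to $\mathcal E$, and $\chi_j=\log|g_{jj}|$.

Given a semigroup $\mathcal S$, a *growth vector* at $\mathcal E$ is a limit of $\chi(g_k,\mathcal E)/t_k$ with $g_k\in\mathcal S$ and $t_k\to\infty$.

**Proposition 2.** *Let $\mathcal S\subset\mathrm{GL}_n(\mathbb R)$ be a semigroup with nonempty interior, containing a matrix whose determinant has modulus less than one. Suppose that at each flag in a dense set there is a growth vector $\gamma$ with*
$$\min_{j\le\ell}\gamma_j<\max_{j>\ell}\gamma_j\qquad(\ell=1,\dots,n-1).\tag{6}$$
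*Then $\mathcal S$ contains a matrix of spectral radius less than one.*

*Proof.* Let $\mathcal S_0$ be the interior of $\mathcal S$. A product of elements of $\mathcal S$ lies in $\mathcal S_0$ whenever one factor does.

*Step 1: returning to a fixed flag.* By density, $\mathcal S_0$ contains a matrix with distinct eigenvalues whose arguments lie in $\pi\mathbb Q$. Taking a power and perturbing it, we obtain $g\in\mathcal S_0$ with distinct positive eigenvalues. Let $E_j$ be spanned by the eigenvectors of its $j$ largest eigenvalues. Under the powers of $g$, the flag $\mathcal E$ attracts a dense set of flags. After conjugating $g$ by a matrix near $I_n$, we may assume that there is a growth vector at $\mathcal E$ satisfying (6).

Let $\mathcal N\subset\mathcal S_0$ be an open neighborhood of $g$ that is relatively compact in $\mathrm{GL}_n(\mathbb R)$. Then $\mathcal N^{-1}\mathcal E$ is an open neighborhood of $\mathcal E$. For any flag $\mathcal E'$, the open set $\mathcal N\mathcal E'$ meets the basin of $\mathcal E$. Hence $g^kh\mathcal E'\in\mathcal N^{-1}\mathcal E$ for some $h\in\mathcal N$ and $k\ge1$, and the same $h$ and $k$ work near $\mathcal E'$. By compactness, every flag is mapped to $\mathcal E$ by an element of $\mathcal S_0$, with a uniform bound on that element and its inverse.

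*Step 2: a convex cone.* Put
$$\Lambda=\{\chi(h,\mathcal E)\mid h\in\mathcal S_0,\ h\mathcal E=\mathcal E\},\qquad\Gamma=\bigcup_{c>0}c\Lambda .$$
The set $\Lambda$ is closed under addition by (5). It is open because the diagonal of $h$ can be perturbed. By openness, rational $c$ suffice in the union, so $\Gamma$ is an open convex cone. It contains the strictly decreasing vector $\chi(g,\mathcal E)$. By Step 1 and (5), its closure $\bar\Gamma$ contains all growth vectors at $\mathcal E$.

*Step 3: exchanging adjacent entries.* Suppose some $\gamma\in\Gamma$ has $\gamma_i\le\gamma_{i+1}$. We show that $\bar\Gamma$ is invariant under the exchange $\tau_i$ of entries $i$ and $i+1$.

By convexity, $\Gamma$ contains a vector whose entries $i$ and $i+1$ are equal, and so does $\Lambda$. Squaring the corresponding matrix gives a triangular $h\in\mathcal S_0$ with $h_{ii}=h_{i+1,i+1}>0$. Perturb only this $2\times2$ diagonal block, so that its eigenvalues have arguments outside $\pi\mathbb Q$. Call the result $h_1\in\mathcal S_0$.

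Let $\mathcal C$ be the circle of flags that agree with $\mathcal E$ except possibly in $E_i$. On $\mathcal C$, the map $h_1$ is conjugate to an irrational rotation. For $\mathcal E'\in\mathcal C$, the open set $\mathcal S_0^{-1}\mathcal E'$ contains $h_1^{-1}\mathcal E'\in\mathcal C$, and hence contains some $h_1^k\mathcal E$ with $k\ge1$. Therefore $\mathcal C\subset\mathcal S_0\mathcal E$.

Now take $u\in\mathcal S_0$ fixing $\mathcal E$, and put $\eta=\chi(u,\mathcal E)$. If $\eta_i=\eta_{i+1}$, then $\tau_i\eta=\eta$. Otherwise $u$ has two distinct real eigenvalues on $E_{i+1}/E_{i-1}$. It then fixes a second flag $\mathcal E'\in\mathcal C$, and $\chi(u,\mathcal E')=\tau_i\eta$. Choose $h_2\in\mathcal S_0$ with $h_2\mathcal E=\mathcal E'$. Then
$$\chi(u^kh_2,\mathcal E)=k\,\tau_i\eta+\chi(h_2,\mathcal E),$$
so $\tau_i\eta$ is a growth vector. Thus $\tau_i\Lambda\subset\bar\Gamma$, which proves the invariance.

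*Step 4: averaging.* Call $i$ a *cut* if $\gamma_i>\gamma_{i+1}$ throughout $\Gamma$. The cuts divide $\{1,\dots,n\}$ into consecutive blocks. By Step 3, $\bar\Gamma$ is invariant under permutations within blocks. For $\gamma\in\bar\Gamma$, each entry of a block is therefore at least as large as each entry of the next block. A cut at $\ell$ would contradict (6). Hence there are no cuts, and $\bar\Gamma$ is invariant under all permutations.

Take $u\in\mathcal S$ with $|\det u|<1$. A limit point of the bounded sequence $\chi(u^k,\mathcal E)/k$ is a growth vector with negative sum. Averaging its permutations shows that $-(1,\dots,1)\in\bar\Gamma$. So $\Lambda$ contains a vector with all entries negative, and the corresponding triangular matrix has spectral radius less than one. ∎

### B. Averaged frames and loops

For the rest of Section III, assume that $(C,A)$ is observable, that $1\le r<r'$, and that one of the following holds:

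- **(H1)** $Q>0$ and $\sum_{i=1}^r\operatorname{Re}\lambda_i+r\operatorname{Re}\lambda_n\ge0$.
- **(H2)** $\operatorname{Re}\lambda_n>0$.

An *averaged frame* on $[0,T]$ consists of finitely many piecewise continuous frames $U_j$ and piecewise continuous weights $w_j\ge0$ with sum one. The triple $(R,\Phi,\Psi)$ follows the weighted average of its equations for the frames $U_j$. Thus $Y_U$ is replaced by $\langle Y\rangle=\sum_jw_jU_j^\top YU_j$ for $Y=A,Q,M$, and $P$ is replaced by $\sum_jw_jU_jRU_j^\top$. Identity (3) remains valid.

The convex hull of the orthogonal projectors of rank $r$ is
$$\mathcal X=\{X=X^\top\mid 0\le X\le I_n,\ \operatorname{Tr}X=r\}.$$
Given $X\in\mathcal X$, write $X=\sum_jw_jU_jU_j^\top$. Replace each $U_j$ by the uniform average of the frames $U_jW$, where $W$ ranges over the $r\times r$ signed permutation matrices. We call this averaged frame the *control* $X$. It satisfies $\langle Y\rangle=r^{-1}\operatorname{Tr}[XY]I_r$ for every $Y$. Under this control, $R=\rho I_r$ remains scalar, and
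$$r\dot\rho=\operatorname{Tr}[XN(\rho)],\qquad\dot\Phi=(A-\rho XM)\Phi,\tag{7}$$
where $N(\rho)=\rho(A+A^\top)+Q-\rho^2M$.

We have $\operatorname{Tr}M>0$, and either $\operatorname{Tr}Q>0$ or $\operatorname{Tr}A>0$. Hence $\operatorname{Tr}N(\rho)$ has exactly one positive zero $\rho_0$, where it changes from positive to negative. Put $N_0=N(\rho_0)$ and $X_0=(r/n)I_n$. Since $r<n$, the set $\mathcal X$ contains all small traceless symmetric perturbations of $X_0$.

A *loop* is an averaged frame on some $[0,T]$ that takes $R(0)=\rho_0I_r$ to $R(T)=\rho_0I_r$. Loops can be concatenated, so
$$\mathcal S=\{c\,\Phi(T)\mid c\ge1,\ \Phi(T)\text{ is the transition matrix of a loop}\}\tag{8}$$
is a semigroup.

**Lemma 1.** *Let $\mathcal K$ be a compact set of positive definite $r\times r$ matrices. Every averaged frame that takes $\rho_0I_r$ into $\mathcal K$ can be continued to a loop. The transition matrix of the continuation and its inverse have a bound depending only on $\mathcal K$ and the system.*

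*Proof.* Let $f_U(R)$ be the right-hand side of (1), so that $f_U(\rho_0I_r)=U^\top N_0U$. If $N_0=0$, every averaged frame is already a loop. Assume $N_0\ne0$.

We claim that $0$ is interior to the convex hull of $\{U^\top N_0U\mid U\in\mathrm{St}(r,n)\}$ in the space of symmetric matrices. Otherwise some symmetric $Y\ne0$ satisfies $\operatorname{Tr}[YU^\top N_0U]\ge0$ for all $U$. This function has mean zero under the uniform distribution because $\operatorname{Tr}N_0=0$, so it vanishes identically. Diagonalizing $Y$ gives
$$\sum_{i=1}^ry_i\,u_i^\top N_0u_i=0$$
for every orthonormal basis $u_1,\dots,u_n$, where we may assume $y_1\ne0$. Exchanging $u_1$ and $u_n$ gives $u_1^\top N_0u_1=u_n^\top N_0u_n$ for every orthonormal pair. So $N_0$ is scalar and traceless, a contradiction.

We can therefore choose finitely many $U_j$ such that the matrices $f_{U_j}(\rho_0I_r)$ affinely span the symmetric matrices and have $0$ as a convex combination with positive weights. For $(R,Z)$ near $(\rho_0I_r,0)$, the equations
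$$\sum_jw_jf_{U_j}(R)=Z,\qquad\sum_jw_j=1$$
then have a positive solution that is continuous in $(R,Z)$. Hence each point of a small ball around $\rho_0I_r$ can be steered to the center along a straight line in unit time.

Under the control $X_0$, each eigenvalue of $R$ solves $n\dot\rho=\operatorname{Tr}N(\rho)$. This control brings all of $\mathcal K$ into the ball in a fixed time. In both stages the duration and $R$ are uniformly bounded, which gives the stated bound. ∎

**Lemma 2.** *The matrices $XM$ with $X$ symmetric, together with $A$ if $M$ is singular, generate $\mathbb R^{n\times n}$ as a Lie algebra.*

*Proof.* Let $\mathfrak g$ be the generated algebra. Choose an invertible $S$ with $S^\top MS=J=\operatorname{diag}(I_d,0)$. Then $S^{-1}XMS=(S^{-1}XS^{-\top})J$. In this basis, $\mathfrak g$ contains $e_ie_j^\top+e_je_i^\top$ for $i,j\le d$, and $e_ie_j^\top$ for $j\le d<i$. Brackets with $e_ie_i^\top$ give $e_ie_j^\top-e_je_i^\top$ for $i,j\le d$. Consequently, in the original basis, the subspace
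$$\mathcal Y=\{z\mid uz^\top\in\mathfrak g\text{ for all }u\in\mathbb R^n\}$$
contains the range of $M$. This settles the case of invertible $M$.

Otherwise, the identity $[A,uz^\top]=(Au)z^\top-u(A^\top z)^\top$ shows that $\mathcal Y$ is invariant under $A^\top$. Observability then gives $\mathcal Y=\mathbb R^n$. ∎

The next lemma shows that $\Phi$ can be perturbed without changing the final value of $R$. We compute the Lie rank near $\rho=\infty$, where the brackets simplify.

**Lemma 3.** *The semigroup (8) has nonempty interior.*

*Proof.* Let $Y^\circ$ denote the traceless part of $Y$, and put $\hat\Phi=(\det\Phi)^{-1/n}\Phi$. System (7) induces a system on $(0,\infty)\times\mathrm{SL}_n(\mathbb R)$. The linear span of its vector fields consists of the fields
$$\xi_X:\qquad\dot\rho=\tfrac1r\operatorname{Tr}[XN(\rho)],\qquad\dot{\hat\Phi}=\big(\tfrac1r\operatorname{Tr}[X]A-\rho XM\big)^\circ\hat\Phi,$$
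where $X$ is any symmetric matrix. The map $Y\mapsto Y^\circ$ is a Lie algebra homomorphism onto the traceless matrices $\mathfrak{sl}_n$.

*Case $N_0\ne0$.* Put $\sigma=1/\rho$. Write $(a,B)$ for the field $\dot\rho=a(\sigma)\rho$, $\dot{\hat\Phi}=B(\sigma)\hat\Phi$. With $D=-\sigma\,d/d\sigma$, the bracket is
$$[(a_1,B_1),(a_2,B_2)]=\big(a_1Da_2-a_2Da_1,\ a_1DB_2-a_2DB_1-[B_1,B_2]\big).$$
If the coefficients are polynomials in $\sigma$, so are those of the bracket, and its value at $\sigma=0$ is $(0,-[B_1(0),B_2(0)])$.

The field $\sigma\xi_X$ has polynomial coefficients, with value $(-r^{-1}\operatorname{Tr}[XM],-(XM)^\circ)$ at $\sigma=0$. If $z$ is a unit vector in $\ker M$, then
$$\xi_{rzz^\top}=\big(z^\top(A+A^\top+\sigma Q)z,\ A^\circ\big)$$
also has polynomial coefficients. By Lemma 2 and $[\mathfrak{sl}_n,\mathfrak{sl}_n]=\mathfrak{sl}_n$, the brackets of these fields span $\{0\}\times\mathfrak{sl}_n$ at $\sigma=0$. The field $\sigma\xi_{I_n}$ supplies the remaining direction.

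By continuity, finitely many of these fields and brackets span the tangent space for all large $\rho$ and all $\hat\Phi$. Multiplying fields by the function $\sigma$ does not enlarge the pointwise span of the generated Lie algebra. The original family therefore has full Lie rank for large $\rho$.

For small $\epsilon>0$, the control $X_0+\epsilon N_0$ moves $\rho$ above $\rho_0$. The backward flow of the control $X_0$ then reaches arbitrarily large $\rho$. By Proposition 1(1), the Lie rank is full at $(\rho_0,I_n)$. By Proposition 1(2), some set $\{\rho_1\}\times\mathcal O$, with $\mathcal O$ nonempty and open in $\mathrm{SL}_n(\mathbb R)$, is reachable in time at most one. Append one fixed continuation from $\rho_1I_r$ to $\rho_0I_r$, given by Lemma 1.

*Case $N_0=0$.* Now $\rho\equiv\rho_0$, and the system evolves on $\mathrm{SL}_n(\mathbb R)$. If $M$ is singular, the choice $X=rzz^\top$ shows that the span of its generators contains $A^\circ$, and hence every $(XM)^\circ$. If $M$ is invertible, write a symmetric $Y$ as $X+cM^{-1}$ with $\operatorname{Tr}X=0$. Then $(YM)^\circ=(XM)^\circ$ lies in the span. Lemma 2 and Proposition 1(2) apply again.

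In both cases, the matrices $\hat\Phi(T)$ of loops of bounded duration cover a nonempty open set $\mathcal O'\subset\mathrm{SL}_n(\mathbb R)$. Since $\operatorname{Tr}[PM]\ge0$, we have $\det\Phi(T)\le e^{T\operatorname{Tr}A}$. So for large $c_0$, the semigroup $\mathcal S$ contains the open set $\{cg\mid c>c_0,\ g\in\mathcal O'\}$. ∎

### C. Growth rates along the Oja flow

With $r<r'$, the Oja flow damps the leading directions and leaves the others unchanged. This reverses the order of the growth rates, as (6) requires.

**Lemma 4.** *At each flag in a dense set, the semigroup (8) has a growth vector satisfying (6).*

*Proof.* On the $j$th exterior power of $\mathbb R^n$, the largest growth rate of $e^{At}$ is $\sum_{i\le j}\operatorname{Re}\lambda_i$. The vectors with a smaller rate form a proper subspace, while the decomposable vectors span the whole space. Hence every flag $\mathcal E$ outside a proper algebraic subset satisfies
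$$t^{-1}\chi(e^{At},\mathcal E)\to(\operatorname{Re}\lambda_1,\dots,\operatorname{Re}\lambda_n).\tag{9}$$
Fix such a flag. Let $U$ solve (4) with $U(0)$ spanning $E_r$, and let $R(0)=\rho_0I_r$. If $\Theta(t,s)$ is the transition matrix of $A_U$, differentiation shows that
$$e^{A(t-s)}U(s)=U(t)\Theta(t,s),\qquad\Phi(t)U(0)=U(t)\Psi(t).\tag{10}$$

We first bound $R$ and $R^{-1}$. By (10), the observability Gramian of the reduced system on $[t,t+1]$ is
$$U(t)^\top\Big(\int_0^1e^{A^\top s}Me^{As}ds\Big)U(t),$$
which is uniformly positive definite. The reduced coefficients are bounded, so the least-squares estimate from the data on $[t,t+1]$ has uniformly bounded error covariance. This bounds the optimal covariance $R(t+1)$.

Under (H1), the least eigenvalue $\nu$ of $R$ satisfies $\dot\nu\ge\lambda_n(Q)-2\|A\|\nu-\|M\|\nu^2$ almost everywhere, so it stays away from zero. Under (H2), dropping the term $-R^{-1}Q_UR^{-1}$ in the equation for $R^{-1}$ and using (10) gives
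$$\|R(t)^{-1}\|\le\rho_0^{-1}\|e^{-At}\|^2+\|M\|\int_0^t\|e^{-As}\|^2ds,$$
which is bounded.

Since $R$ is bounded, $t^{-1}\chi(\Phi(t),\mathcal E)$ has a limit point $\gamma$ as $t\to\infty$. By Lemma 1 and (5), $\gamma$ is a growth vector.

The range of $P(s)$ is $e^{As}E_r$. By variation of constants, the range of $\Phi(t)-e^{At}$ lies in $e^{At}E_r$. So $\Phi(t)$ and $e^{At}$ induce the same map on $E_j/E_{j-1}$ for $j>r$, and (9) gives
$$\gamma_j=\operatorname{Re}\lambda_j\qquad(j>r).$$
For the first $r$ entries, (1) gives
$$\frac d{dt}(\Psi^\top R^{-1}\Psi)=-\Psi^\top(R^{-1}Q_UR^{-1}+M_U)\Psi,$$
$$\frac d{dt}\log\det\Psi=-\operatorname{Tr}A_U-\operatorname{Tr}[R^{-1}Q_U]+\frac d{dt}\log\det R .$$
Together with (9), (10), and the bounds on $R^{\pm1}$, these identities imply
$$\gamma_1\le0,\qquad\sum_{j=1}^r\gamma_j\le-\sum_{j=1}^r\operatorname{Re}\lambda_j .$$
Both inequalities are strict if $Q>0$.

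Under (H2), we have $\gamma_1\le0<\gamma_n$, which gives (6) for all $\ell$. Under (H1), we have $\gamma_1<0\le\gamma_{r+1}$ because $r<r'$, which gives (6) for $\ell\le r$. Moreover, $\min_{j\le r}\gamma_j<\operatorname{Re}\lambda_n=\gamma_n$, which gives (6) for $\ell\ge r$. ∎

**Proposition 3.** *Under the assumptions of Section III-B, if some loop has $\det\Phi(T)<1$, then rank $r$ is attainable.*

*Proof.* By Proposition 2 and Lemmas 3 and 4, some element of (8) has spectral radius less than one. Since $c\ge1$ in (8), so does the transition matrix of some loop. Repeat this loop sufficiently often, and then apply the control $X_0$ for unit time. The new loop has $\|\Phi(T)\|<1$.

On the last piece $\langle M\rangle>0$, so the integral in (3) is positive definite. Since $R(T)=R(0)=\rho_0I_r$, we also get $\|\Psi(T)\|<1$. The map $R(0)\mapsto R(T)$ has derivative $Y\mapsto\Psi(T)Y\Psi(T)^\top$ at $\rho_0I_r$. Hence, for a small closed ball $\mathcal B$ of positive definite matrices centered at $\rho_0I_r$,
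$$R(T)\in\operatorname{int}\mathcal B,\quad\|\Phi(T)\|<1,\quad\|\Psi(T)\|<1\qquad\text{for all }R(0)\in\mathcal B.\tag{11}$$
By Proposition 1(3), an ordinary piecewise constant frame also satisfies (11).

Any two points of $\mathrm{St}(r,n)$ are joined by a smooth path with $U^\top\dot U=0$ that is constant near its ends. Indeed, since $r<n$, both can be completed to matrices in $\mathrm{SO}(n)$. A plane rotation of one of the first $r$ columns against one of the remaining columns satisfies $U^\top\dot U=0$, and these rotations generate $\mathrm{SO}(n)$.

Replace each jump of the frame by such a path, including the jump from $U(T)$ to $U(0)$. This changes the frame on a set of arbitrarily small measure, so (11) can be preserved. Extend the frame periodically. By Brouwer's theorem, (1) has a periodic solution $\bar R>0$. By (11), its transition matrices $\bar\Phi$ and $\bar\Psi$ decay exponentially.

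Now let $R$ be any solution with $R(0)>0$, and put $Z=R-\bar R$. Then
$$\dot Z=(A_U-\bar RM_U)Z+Z(A_U-\bar RM_U)^\top-ZM_UZ.$$
Thus $Z(t)\le\bar\Psi(t)Z(0)\bar\Psi(t)^\top$, and $R$ is bounded. By (3), $\Psi(t)$ is bounded too. The same equation can be written as
$$\dot Z=(A_U-RM_U)Z+Z(A_U-\bar RM_U)^\top,$$
so $Z(t)=\Psi(t)Z(0)\bar\Psi(t)^\top$ decays exponentially. Hence $A-PM$ is an integrable perturbation of an exponentially stable periodic matrix. Gronwall's inequality gives the bound on $\Phi(t,s)$ in Definition 1. ∎

## IV. Boundedness and divergence of the estimation error

### A. Sufficient rank

We return to a general system. Note that $r'$ is a gap index whenever $r'\ge1$.

**Theorem 1.** *Let $(C,A)$ be observable and $1\le r<r'$. Rank $r$ is attainable in each of the following cases.*

*(a) $Q>0$ and $2r\ge r'$.*

*(b) $Q>0$, and some gap index $m\ge r'$ satisfies*
$$s_r(A_m)>\operatorname{Tr}A_m,\qquad\sum_{i=1}^r\operatorname{Re}\lambda_i+r\operatorname{Re}\lambda_m\ge0 .$$
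*The second inequality is automatic for $m=r'$.*

*(c) $A$ has no eigenvalue on the imaginary axis and $s_r(A_{r'})>\operatorname{Tr}A_{r'}$. Here $G$ is arbitrary.*

*Proof.* Put $m=r'$ in cases (a) and (c). We use frames $U=\bar U_mU_1$ with $U_1(t)\in\mathrm{St}(r,m)$. Then (1) is the equation for the frame $U_1$ and the compressed data $(A_m,Q_{\bar U_m},M_{\bar U_m})$. The compressed system is observable, being a restriction to an invariant subspace [4, Prop. 5].

In an orthonormal basis extending $\bar U_m$, the matrix $A-PM$ is block upper triangular. Its first diagonal block is the error matrix of the compressed filter. Its second is constant, with the stable eigenvalues $\lambda_{m+1},\dots,\lambda_n$. The off-diagonal block is bounded when $R$ is. It therefore suffices to treat the compressed system, so assume $m=n$. Then (H1) holds in cases (a) and (b), and (H2) holds in case (c).

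We next choose an orthogonal projector $\Pi$ of rank $r$ with
$$\operatorname{Tr}[\Pi M]>0,\qquad2\operatorname{Tr}[\Pi A]\ge\operatorname{Tr}A.\tag{12}$$
The first inequality holds on a dense set of projectors. If $s_r(A)>\operatorname{Tr}A$, the second holds strictly on a nonempty open set, so both can be made strict. This covers (b) and (c). In case (a), we have $\operatorname{Tr}A\ge0$ and
$$s_r(A)\ge\frac{2r}n\operatorname{Tr}A\ge\operatorname{Tr}A .$$
If $s_r(A)=\operatorname{Tr}A$, equality in the first step forces $A+A^\top$ to be scalar. Every $\Pi$ then satisfies the second inequality of (12).

Put $a=\operatorname{Tr}[\Pi A]$, $q=\operatorname{Tr}[\Pi Q]$, and $\mu=\operatorname{Tr}[\Pi M]$. In cases (a) and (b) we have $q>0$, and in case (c) we have $2a>\operatorname{Tr}A>0$. Under the control $X=\Pi$, the solution of (7) converges from $\rho_0$ to
$$\rho_\infty=\frac{a+\sqrt{a^2+q\mu}}{\mu}>0 .$$
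Therefore
$$\frac d{dt}\log\det\Phi\to\operatorname{Tr}A-a-\sqrt{a^2+q\mu}<0 .$$
Apply this control for a long time and close the loop by Lemma 1. The resulting loop has $\det\Phi(T)<1$, and Proposition 3 completes the proof. ∎

**Remark 1.** In case (c), the trace condition holds whenever $2r>r'$. We do not rely on controllability passing to the compressed system, as asserted in [4, Prop. 6], because this can fail for singular $Q$. For example,
$$A=\begin{bmatrix}1&1\\0&-1\end{bmatrix},\qquad G=\begin{bmatrix}0&0\\0&1\end{bmatrix}$$
form a controllable pair, but $\bar U_1^\top G=0$.

**Remark 2.** In general, the frame must move. Let $A$ be symmetric, $M=I_n$, and $U$ constant with $r<r'$. The unstable subspace contains a unit vector $z$ with $U^\top z=0$. Then $z^\top(A-URU^\top)z\ge0$, so the symmetric matrix $A-URU^\top$ is not stable for any $R>0$.

Case (b) allows slowly decaying modes to compensate for growing ones.

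**Corollary 1.** *Let $(C,A)$ be observable, $Q>0$, and $r'\ge2$. If*
$$\sum_{j:\ \operatorname{Re}\lambda_j\ge-\operatorname{Re}\lambda_1}\operatorname{Re}\lambda_j<2\operatorname{Re}\lambda_1,$$
*then rank one is attainable.*

*Proof.* Let $m$ be the number of terms in the sum. It is a gap index with $m\ge r'$, and the sum equals $\operatorname{Tr}A_m$. Since $s_1(A_m)\ge2\operatorname{Re}\lambda_1$, Theorem 1(b) applies. ∎

The spectral condition holds for every Hamiltonian matrix with $\operatorname{Re}\lambda_1>0$, since the sum is then zero. It also holds for $A=\operatorname{diag}(1,1/2,\dots,2^{1-n})$, for which the condition $r\ge r'$ would require full rank.

### B. Necessary rank

The following estimate limits the contraction of volume, regardless of how fast the frame moves.

**Proposition 4.** *For every system, every frame of rank $r$, and every $R(0)>0$,*
$$\limsup_{t\to\infty}\frac1t\int_0^t\operatorname{Tr}[PM]\,ds\le s_r^+(A)+r\sqrt{\|Q\|\,\|M\|}.$$

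*Proof.* Fix $\delta>0$ and put $Y=R(R+\delta I_r)^{-1}$, so that $0<Y<I_r$. We have $(R+\delta I_r)^{-1}=\delta^{-1}(I_r-Y)$ and $RY=R-\delta Y$. Hence (1) gives, almost everywhere,
$$\frac d{dt}\log\det(I_r+R/\delta)+\operatorname{Tr}[PM]=\operatorname{Tr}[(A_U+A_U^\top)Y]+\delta^{-1}\operatorname{Tr}[Q_U(I_r-Y)]+\delta\operatorname{Tr}[M_UY].$$
By eigenvalue interlacing, the first term on the right is at most $s_r^+(A)$. The other two sum to at most $r\max\{\|Q\|/\delta,\delta\|M\|\}$. Integrate, use $\log\det(I_r+R(t)/\delta)\ge0$, and divide by $t$. Letting $t\to\infty$ and then taking the infimum over $\delta$ proves the claim. ∎

**Theorem 2.** *Let all eigenvalues of $A_{\mathrm u}\in\mathbb R^{k\times k}$ be unstable. Suppose that $1\le r<k$ and*
$$\Delta:=\operatorname{Tr}A_{\mathrm u}-s_r(A_{\mathrm u})>0 .$$

*(a) Let $A=A_{\mathrm u}$. All ranks up to $r$ fail whenever $(A,G)$ is controllable and $r\sqrt{\|Q\|\,\|M\|}<\Delta$.*

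*(b) For every $n>k$, there are $b,q>0$ such that all ranks up to $r$ fail for*
$$A=\operatorname{diag}(A_{\mathrm u},-bI_{n-k}),\qquad C=H=I_n,\qquad G=\sqrt q\,I_n .$$

*Proof.* The last $k-r$ eigenvalues of $A_{\mathrm u}+A_{\mathrm u}^\top$ sum to $\operatorname{Tr}A_{\mathrm u}+\Delta>0$, so the first $r$ are positive. Thus $s_r^+(A)=s_r(A_{\mathrm u})$ in both parts. The bound of Proposition 4 is nondecreasing in the rank, so it applies to every frame of rank at most $r$.

We first show that $V(1)>0$. Suppose $z^\top V(1)z=0$, and put $z(s)=\Phi(1,s)^\top z$. By (2), $G^\top z(s)=0$ and $MP(s)z(s)=0$ for almost all $s\in[0,1]$. Then $dz(s)/ds=-A^\top z(s)$, and controllability forces $z=0$. Since $V(t)\ge\Phi(t,1)V(1)\Phi(t,1)^\top$, it remains to prove that $\|\Phi(t)\|$ grows exponentially.

(a) Liouville's formula and Proposition 4 give
$$\liminf_{t\to\infty}t^{-1}\log\det\Phi(t)\ge\Delta-r\sqrt{\|Q\|\,\|M\|}>0 .$$

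(b) Choose $q,\zeta\in(0,1)$ such that
$$(1+\zeta)\big(s_r(A_{\mathrm u})+r\sqrt q\big)<\operatorname{Tr}A_{\mathrm u}.\tag{13}$$
Put $a=\|A_{\mathrm u}\|$ and $\kappa=2a+2$, and take $b>a+2\kappa/\zeta$. Since $A+A^\top\le2aI_n$, equation (1) gives
$$\frac d{dt}\|R\|\le2a\|R\|+1-\|R\|^2$$
almost everywhere. So there is $t_0$ with $\|P(t)\|\le\kappa$ for all $t\ge t_0$.

Partition $P$ according to $\mathbb R^k\times\mathbb R^{n-k}$. Write the first $k$ columns of $\Phi(t,t_0)$ as $\begin{bmatrix}Y\\ZY\end{bmatrix}$, with $Y(t_0)=I_k$ and $Z(t_0)=0$. This representation is valid as long as $Z$ stays bounded, and
$$\dot Y=(A_{\mathrm u}-P_{11}-P_{12}Z)Y,\qquad\dot Z=-bZ-ZA_{\mathrm u}-\begin{bmatrix}-Z&I_{n-k}\end{bmatrix}P\begin{bmatrix}I_k\\Z\end{bmatrix}.$$
Almost everywhere,
$$\frac d{dt}\|Z\|\le-(b-a)\|Z\|+\kappa(1+\|Z\|^2).$$
The right-hand side is negative at $\|Z\|=\zeta$, so $\|Z\|\le\zeta$ for all $t\ge t_0$.

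The trace norm of $P_{12}$ is at most $\operatorname{Tr}P$. Therefore
$$\frac d{dt}\log\det Y\ge\operatorname{Tr}A_{\mathrm u}-(1+\zeta)\operatorname{Tr}P .$$
By Proposition 4 with $M=I_n$ and by (13), $\det Y$ grows exponentially. Hence so does $\|\Phi(t)\|$. ∎

The two theorems together determine the optimal rank in the worst case.

**Corollary 2.** *Fix $2\le r'\le n$. Consider the observable systems of dimension $n$ with $Q>0$ and exactly $r'$ unstable eigenvalues. Rank $\lceil r'/2\rceil$ is attainable for every such system. For some such system, every smaller positive rank fails.*

*Proof.* The first statement is Theorem 1(a). The second is vacuous for $r'=2$. For $r'\ge3$, take $A_{\mathrm u}=I_{r'}$ and $r=\lceil r'/2\rceil-1$, so that $\Delta=r'-2r>0$. If $n>r'$, apply Theorem 2(b). If $n=r'$, apply Theorem 2(a) with $C=H=I_n$ and $G$ a small positive multiple of $I_n$. ∎

When there are no stable modes, they also determine the threshold for each system.

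**Corollary 3.** *Let all eigenvalues of $A$ be unstable, let $(C,A)$ be observable, and let $1\le r<n$. If $s_r(A)>\operatorname{Tr}A$, then rank $r$ is attainable for every $Q>0$. If $s_r(A)<\operatorname{Tr}A$, then rank $r$ fails for every $Q>0$ with*
$$r^2\|Q\|\,\|M\|<\big(\operatorname{Tr}A-s_r(A)\big)^2 .$$

*Proof.* Apply Theorem 1(b) with $m=n$, and Theorem 2(a). ∎

This threshold depends only on the symmetric part of $A$. In particular, it is the same for an observable scalar output as for observation of the full state.

## V. Conclusion

For observable LTI systems with nondegenerate process noise, moving the frame lowers the rank requirement of the LRKB filter from $r'$ to $\lceil r'/2\rceil$, and no frame improves on this in the worst case. For purely unstable systems with small nondegenerate noise, the sign of $s_r(A)-\operatorname{Tr}A$ decides whether rank $r$ suffices, provided it is nonzero.

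The stabilizing frames depend on $Q$ and $M$ as well as on $A$. Our proof does not bound their period, their speed, or the resulting error, all of which may be large. The lower bound concerns the Riccati equation (1) as it stands, and does not cover multiplicative inflation of the covariance or the gain. It remains open to find the best accuracy at a given rank below $r'$, and the exact minimal rank of a general system with stable modes.
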